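# The Adaptivity Gap of Cohort Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a committee save by letting each interview determine the next, instead of fixing the whole schedule in advance? We answer this question for combinatorial pure exploration with additive utilities and Gaussian pulls of several costs and precisions. The goal is an $\epsilon$-optimal cohort with probability $1-\delta$, where $\delta\le 0.01$, and cost is measured in the worst case over all real utilities. For every decision class on $n$ arms and every finite menu of pulls, adaptivity saves at most a factor $O(1+\sqrt{n/\log(1/\delta)})$. The same law holds for linear bandits in dimension $n$, up to $O(n)$ extra samples. For small $\epsilon$, the law is tight up to logarithms on a problem of choosing and staffing a project. There, even $n^{o(1)}$ rounds of interviews lose essentially the whole factor, and for fixed $\delta$ we determine the cost of every number of rounds up to logarithms. For classes of bounded width, which include common diversity quotas, adaptivity saves only a factor $O(\log n)$.

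> *"[D]oes adaptivity in linear bandits improve over non-adaptive approaches by only logarithmic factors?"* – Maiti, Xu, and Jamieson (2026)

## 1 Introduction

Is it worth running an admissions or hiring process one interview at a time? A fixed schedule can be announced beforehand and carried out in parallel. A sequential process is slower, but it can send its effort wherever earlier results point. To choose between the two, a committee needs to know how much cheaper the second can be.

Schumann, Counts, Foster, and Dickerson [21] model applicants as the arms of a bandit. A résumé review is a cheap and noisy *weak* pull, and an interview is a costly and precise *strong* pull. Their SWAP algorithm is sequential. They compare it experimentally with a uniform schedule, and they name the choice between batch and sequential review as an issue for deployment.

In this paper, we compare the best fixed schedule with the best sequential policy. We assume additive utilities and Gaussian noise. Both policies must return an $\epsilon$-optimal cohort with probability $1-\delta\ge 0.99$ for all real utilities, and both are charged their worst-case expected cost. We show that the ratio of their costs is $O(1+\sqrt{n/\log(1/\delta)})$, whatever the feasible cohorts and whatever the prices of the pulls. The argument also applies to linear bandits, where the general bound implied by earlier work was linear in the dimension [16].

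We then show that the square root is attained, up to logarithms, when $\epsilon$ is small. Our algorithm, AUDIT, combines rough reviews of everyone with precise interviews of a few random applicants and their competitors. We give a matching lower bound for every number of rounds. On one decision class, at fixed $\delta$, a process with $r$ rounds costs $\tilde\Theta(1+\sqrt n/r^2)$ times as much as a sequential one.

Finally, we show that a large gap requires a class of large width. For matroids, and for quotas on two attributes of which one has a bounded number of values, a fixed schedule is within $O(\log n)$ of optimal. All proofs are in Appendix B.

## 2 Related Work

Chen et al. [10] introduce combinatorial pure exploration and the width of a decision class. Schumann et al. add strong and weak pulls [21] and, later, tiers of interviews [22]. Chen, Gupta, and Li [9] give PAC algorithms for matroids. For selecting a single arm, median elimination saves a factor $\log n$ over a fixed schedule [11]. Katz-Samuels et al. [14] introduce designs based on Gaussian width, which we use as our fixed schedules.

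The closest work is that of Maiti, Xu, and Jamieson [16] on linear bandits. They characterize the minimax cost of fixed designs, and they show that adaptivity saves only logarithmic factors on balls, hypercubes, fixed-size subsets, and multi-task bandits. They also give the first polynomial separation. On a union of $k$ orthogonal $d$-dimensional balls, estimating the value of each ball reduces the cost from about $kd^2/\epsilon^2$ to about $(kd+d^2)/\epsilon^2$. Value estimation is studied further in [17]. We borrow the plan of valuing several regions and then searching one. Our separation needs only 0/1 decisions and single-arm pulls, and it holds against many rounds. Our upper bound shows that no action set improves on the exponent of their example with $k=d$.

Logarithmically many batches, or fewer, suffice for top-$K$ and thresholding problems [1, 23]. Peng and Yang [18] study rounds in sparse product problems. Outside of bandits, Canonne and Gur [6] prove a round hierarchy for property testing, and Carolan et al. [7] bound parallel pointer chasing by excluding collisions. Our lower bound must allow so many queries that collisions are common.

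Several of our tools are known. We use the information inequality of Russo and Zou [20], a potential in the style of Rosenthal [19], and a sparse-prior argument from adaptive sensing [3]. AUDIT combines multilevel sampling [12, 2] with the local search of Chazelle, Rubinfeld, and Trevisan [8]. Our lower bound simulates noisy queries by exact ones, as in [5], and counts pairwise interactions in the spirit of Glimm [13].

## 3 Problem Formulation

There are $n$ arms with unknown utilities $u\in\mathbb R^n$, and a known decision class $\mathcal M\subseteq 2^{[n]}$ of feasible cohorts. A cohort $M$ has utility $u(M)=\sum_{a\in M}u_a$. We write $\Phi(u)=\max_{M\in\mathcal M}u(M)$ and call $\Phi(u)-u(M)$ the regret of $M$.

**Strong and weak pulls.** A *menu* is a finite list of pull types $(j_i,s_i)$ with positive entries. A pull of type $i$ on arm $a$ costs $j_i$ and returns an independent sample from $N(u_a,1/s_i)$. We call $s_i$ its *gain*. The menu of [21] has a weak type $(1,1)$ and one strong type. Throughout, $(j,s)$ denotes a type with the least cost per unit of gain.

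**Rounds.** In each round, a policy chooses a batch of pulls and then sees their results. Policies may be randomized. A policy is *$(\epsilon,\delta)$-correct* if, for every $u\in\mathbb R^n$, it stops almost surely and returns a cohort of regret at most $\epsilon$ with probability at least $1-\delta$. We always assume $\epsilon>0$ and $0<\delta\le0.01$, and we put $L=\log(1/\delta)$. Define
$$T_r=\inf\ \sup_{u\in\mathbb R^n}\ \mathbb E_u[\text{total cost}],$$
where the infimum is over correct policies with at most $r$ rounds. Thus $T_1$ is the cost of a fixed schedule and $T_\infty$ is the cost of sequential review. The *adaptivity gap* is $T_1/T_\infty$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide only constants and powers of $\log n$.

**Width.** Let $h$ be the largest value of $|M\triangle M'|$ over pairs of cohorts that are adjacent vertices of the convex hull of $\mathcal M$. Then $h\le\mathit{width}(\mathcal M)$, where width is defined through exchange classes as in [10]. Indeed, an exchange between two cohorts preserves their midpoint, so an exchange between adjacent cohorts must swap their whole difference.

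## 4 A Square-Root Law for Fixed Schedules

Our main theorem limits what any sequential policy can gain.

**Theorem 4.1.** *For every decision class on $n$ arms, every menu, every $\epsilon>0$, and every $\delta\le0.01$,*
$$T_1\le 2304\left(1+\sqrt{n/L}\right)T_\infty .$$
*The bound is attained by a deterministic schedule that returns the empirically best cohort.*

The proof builds the schedule from the sequential policy. One part of the schedule copies, on a larger scale, what the policy does when all applicants are tied. This suffices to compare any two given cohorts. The other part spreads a budget evenly over the arms. Relative to that even coverage, the policy can collect only a limited amount of information, and this limits how many cohorts effectively need comparing. Balancing the two parts gives the square root. A separate step replaces the menu by a linear price for each arm.

The argument does not depend on pulling one arm at a time. In a linear bandit, the decisions form a compact set $X\subset\mathbb R^n$, and $x\in X$ has utility $\langle x,u\rangle$. The measurements form a compact spanning set $Z\subset\mathbb R^n$. Measuring $z$ costs $1$ and returns $\langle z,u\rangle+N(0,1)$.

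**Theorem 4.2.** *For every such $X$ and $Z$, every $\epsilon>0$, and every $\delta\le0.01$,*
$$T_1\le O\left(1+\sqrt{n/L}\right)T_\infty+O(n).$$

## 5 AUDIT: An Algorithm for Choosing and Staffing a Project

We now describe decision classes on which Theorem 4.1 is tight. A firm will fund one of $m$ projects. Each project has its own positions and its own $k$ applicants, so $n=mk$. Every applicant is qualified for one or two positions. A *team* is a set of applicants that can be matched one-to-one with all positions of their project, and we assume that every project has a team. The *staffing class* consists of all teams of all projects. Its maximization oracle runs in polynomial time.

View a project as a multigraph whose vertices are positions and whose edges are applicants. An applicant with one position is a loop. The *volume* of a set of positions is the sum, over those positions, of the number of qualified applicants.

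Given scores $v$, rank the applicants by score, breaking ties by index. For an applicant $a$, consider the graph on all positions formed by the applicants ranked above $a$. Let $\ell_a(v)$ be the least volume of a tree component of this graph that contains an endpoint of $a$. If there is none, let $\ell_a(v)=\infty$. Lemma B.3 shows that the greedy optimal team consists of the applicants with finite $\ell_a(v)$, and that a short local search confirms this for most of them.

Algorithm 1 uses this fact to value a project without finding its best team. For $r\ge2$ and $k\ge4$, set
$$I=\lfloor\log_2\min(r,\sqrt k)\rfloor,\qquad \eta=\frac{\epsilon}{C\,k\log^{3/2}k},$$
where $C$ is a large absolute constant.

> **Algorithm 1: AUDIT**
>
> *Estimate(project):*
> 1. For $i=0,\dots,I$, let $v^i_a$ be the mean of fresh pulls of $a$ with total gain at least $(2^i\eta)^{-2}$. These pulls are made only if $v_a^i$ is read.
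> 2. Read all of $v^I$, and let $\hat\Phi$ be the score of the best team under $v^I$.
> 3. For all $0\le d\le i<I$, draw $2^{2i-d}$ independent pairs $(a,t)$, with $a$ a uniform applicant and $t$ uniform in $[0,1]$. Using local search, compute the average $Y_{i,d}$ of
> $$k\,(v^i_a-v^{i+1}_a)\;\mathbf 1\!\left[2^{d-1}<\ell_a\big(tv^i+(1-t)v^{i+1}\big)\le 2^d\right].$$
> 4. Return $\hat\Phi+\sum_{i,d}Y_{i,d}$.
>
> *Main:*
> 1. In parallel, run Estimate $\lceil C\log(m/\delta)\rceil$ times on each project. Choose the project with the largest median.
> 2. Give each of its applicants fresh pulls of total gain at least $Ck(k+L)/\epsilon^2$. Return its empirically best team.

**Example 5.1.** Suppose that each position has two applicants who are qualified for nothing else. The value of a project is then a sum of $k/2$ maxima. Finding a good team can require every utility to accuracy about $\epsilon/k$. Valuing the project requires much less. Halving the noise changes each maximum only slightly, so a small sample of positions suffices to estimate the total change. Each finer level costs four times as much per position and needs a quarter as many positions.

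**Analysis.** The first result holds for all staffing classes.

**Theorem 5.2.** *For every staffing class with $k\ge4$, every menu, every $\delta\le0.01$, every $\epsilon^2\le k/s$, and every $r\ge1$,*
$$T_r=\tilde O\!\left(\frac js\cdot\frac{k^2}{\epsilon^2}\left(k+mL\Big(1+\frac k{r^2}\Big)\right)\right).$$

The searches in AUDIT follow chains of applicants who displace one another. The next theorem shows that no policy can avoid the delay this causes.

**Theorem 5.3.** *For all sufficiently large $k$ and all $m\ge30$, there is a staffing class such that, for every menu, every $\epsilon>0$, every $\delta\le0.01$, and every $1\le r\le\sqrt k$,*
$$T_r=\Omega\!\left(\frac js\cdot\frac{mk^3}{r^2\epsilon^2\log^{25}k}\right).$$
*If $\epsilon\le1$, this holds even when utilities are restricted to $[0,1]$.*

**Corollary 5.4.** *Fix any menu, and let $\delta\le0.01$ and $\epsilon^2\le1/s$.*

1. *The largest adaptivity gap among decision classes on $n$ arms is $\tilde\Theta(1+\sqrt{n/L})$. Moreover, a single class has $T_r/T_\infty=\tilde\Omega(\sqrt{n/L}\,/r^2)$ for all $r$.*
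2. *For constant $\delta$, the class of Theorem 5.3 with $m=k$ satisfies, for all $r\ge1$,*
$$T_r=\tilde\Theta\!\left(\frac js\cdot\frac{n^{3/2}}{\epsilon^2}\Big(1+\frac{\sqrt n}{r^2}\Big)\right).$$

## 6 Promoting Diversity through Quotas

In a staffing class, changing the project replaces the whole cohort. Large exchanges of this kind are necessary for a large gap.

**Theorem 6.1.** *For every decision class with at least two cohorts, every menu, every $\epsilon>0$, and every $\delta\le0.01$,*
$$T_1\le O\big(h^2\log 2n\big)\,T_\infty\le O\big(\mathit{width}(\mathcal M)^2\log 2n\big)\,T_\infty .$$

Matroid bases have $h=2$, so every matroid has gap $O(\log n)$. Selecting a single arm already attains this order [11, 16].

**Corollary 6.2.** *Suppose that each applicant has two attributes, the first of which takes $g$ values. Let $\mathcal M$ consist of the cohorts of size $K$ that meet given lower and upper quotas on each value of each attribute. Then $T_1\le O(g^2\log 2n)\,T_\infty$.*

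For example, quotas on gender and region of origin give a logarithmic gap, however many regions there are.

## 7 Discussion

### 7.1 Benefits

Theorems 4.1 and 6.1 turn the cost of the best fixed schedule into a lower bound for every sequential policy. They require no relation between the price of an interview and its precision, and they allow any finite number of interview formats.

### 7.2 Limitations

Our objective is additive, so the square-root diversity objective of [21] is not covered. The gap compares worst cases, and a sequential policy can save more on an easy applicant pool. Theorems 4.1, 4.2, and 6.1 compare policies that are correct for all real utilities, and their proofs use Gaussian noise. The logarithmic factor in Theorem 5.3 is too large to support predictions at practical sizes.

### 7.3 Design Choices

Under the quotas of Section 6, a designer who must budget for the worst case loses only a logarithmic factor by fixing the schedule. When the decision includes a choice among whole teams, random in-depth interviews can be valuable, even for applicants who will not be hired. In that setting a few tiers may not be enough. On the class of Corollary 5.4(2), the cost falls like $r^{-2}$, up to logarithms, until $r$ reaches about $n^{1/4}$.

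## 8 Conclusion

For additive cohort selection with Gaussian pulls and small $\epsilon$, we determined the largest worst-case saving from adaptivity up to logarithms. Two questions remain open. The gap at width $h$ can be nearly linear in $h$, since staffing classes have $h\le 2k$, while our upper bound is quadratic. Also, for polynomially large $r$, we have not determined the largest value of $T_r/T_\infty$ over all decision classes.

## References

[1] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT 2017.

[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[3] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

[4] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[5] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020.

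[6] C. Canonne, T. Gur. An adaptivity hierarchy theorem for property testing. CCC 2017.

[7] J. Carolan, A. S. Gilani, M. Vempati. Quantum advantage and lower bounds in parallel query complexity. arXiv:2410.02665.

[8] B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. SIAM J. Comput., 2005.

[9] L. Chen, A. Gupta, J. Li. Pure exploration of multi-armed bandit under matroid constraints. COLT 2016.

[10] S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NeurIPS 2014.

[11] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.

[12] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[13] J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. Comm. Pure Appl. Math., 1965.

[14] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS 2020.

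[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[16] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

[17] Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.

[18] Y. Peng, Q. Yang. Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245.

[19] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. Int. J. Game Theory, 1973.

[20] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[21] C. Schumann, S. Counts, J. Foster, J. Dickerson. The diverse cohort selection problem. AAMAS 2019.

[22] C. Schumann, Z. Lang, J. Foster, J. Dickerson. Making the cut: a bandit-based approach to tiered interviewing. NeurIPS 2019.

[23] A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425.

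## Appendix A: Table of Symbols

| Symbol | Meaning |
|---|---|
| $\Phi(u)$ | Utility of the best cohort |
| $L$ | $\log(1/\delta)$ |
| $(j,s)$ | Cost and gain of a most economical pull type |
| $T_r$ | Least worst-case expected cost with $r$ rounds |
| $h$ | Largest difference between adjacent cohorts |
| $m,k$ | Number of projects, and of applicants per project |
| $\omega(S),D(S)$ | Gaussian width and diameter at precision $S$ |
| $V$ | Information matrix of a learner |
| $\pi_a$ | Linear price of gain on arm $a$ |

## Appendix B: Proofs

### B.1 The Square-Root Law

Identify cohorts with their indicator vectors, and call the resulting set $X$. Everything up to and including Lemma B.1 holds for any compact $X$, with $\Phi(v)=\max_{x\in X}\langle x,v\rangle$.

For a positive definite matrix $S$ and $\xi\sim N(0,S^{-1})$, put
$$\omega(S)=\mathbb E\,\Phi(\xi),\qquad D(S)=\max_{x,y\in X}\sqrt{(x-y)^\top S^{-1}(x-y)}.$$
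Both are nonincreasing in the semidefinite order, $\omega$ by Jensen's inequality. Multiplying $S$ by $\alpha^2$ divides both by $\alpha$.

Call $S$ *adequate* if $\omega(S)+\sqrt{2L}\,D(S)\le\epsilon$. For adequate $S$ and any fixed $x_0\in X$, Gaussian concentration gives
$$\Pr\Big[\max_{x\in X}\langle x-x_0,\xi\rangle>\epsilon\Big]\le\delta. \tag{1}$$
Taking $x_0$ optimal for $u$ shows that maximizing against the estimate $u+\xi$ is $(\epsilon,\delta)$-correct.

A *Gaussian learner* for an unknown $v$ chooses vectors $z_1,z_2,\dots$ adaptively and observes $\langle z_t,v\rangle+N(0,1)$. It stops almost surely and returns $\hat x\in X$. Let $V=\sum_tz_tz_t^\top$, and assume that $\sup_v\mathbb E_v\operatorname{tr}V<\infty$. By the chain rule, the laws $P_v$ of its history satisfy
$$\mathrm{KL}(P_v\,\|\,P_{v'})=\tfrac12(v-v')^\top(\mathbb E_vV)(v-v'). \tag{2}$$

**Lemma B.1.** *Every $(2\epsilon,2\delta)$-correct Gaussian learner has the following properties.*

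(a) *If $S\succ0$ and $S\succeq\mathbb E_0V$, then $D(S)^2\le32\epsilon^2/L$.*

(b) *If $v$ is random, integrable, and distributed as $-v$, then $\mathbb E\Phi(v)\le4\epsilon+2\,\mathbb E\langle\hat x,v\rangle$.*

(c) *For every $S\succ0$, we have $\omega(S)\le4\epsilon+2D(S)\sqrt{\sup_v\mathbb E_v\operatorname{tr}(S^{-1}V)}$.*

*Proof.* (a) Assume $D=D(S)>0$, and let $x,y$ attain it. For $\alpha>4\epsilon/D$, put $v=\alpha S^{-1}(x-y)/D$. The regrets of any output under $v$ and $-v$ sum to
$$\Phi(v)+\Phi(-v)\ge\langle x-y,v\rangle=\alpha D>4\epsilon.$$
So for one of the two signs, say $v$, the event that the regret exceeds $2\epsilon$ has $P_0$-probability at least $1/2$. Its $P_v$-probability is at most $2\delta$. By (2) and data processing,
$$\alpha^2/2\ \ge\ \mathrm{KL}(P_0\|P_v)\ \ge\ \tfrac12\log\tfrac1{2\delta}-\log2\ \ge\ L/4 .$$
Now let $\alpha$ decrease to $4\epsilon/D$.

(b) The regret never exceeds $\Phi(v)+\Phi(-v)$, and for each $v$ it exceeds $2\epsilon$ with probability at most $2\delta$. By symmetry,
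$$\mathbb E\Phi(v)-\mathbb E\langle\hat x,v\rangle\le2\epsilon+4\delta\,\mathbb E\Phi(v).$$
The claim follows because $\mathbb E\Phi(v)\ge0$ and $4\delta\le1/2$.

(c) Draw $v\sim N(0,S^{-1})$. Given the history, $v$ is Gaussian with precision $S+V$. Hence the mutual information $\mathcal I$ between $v$ and $\hat x$ satisfies
$$2\mathcal I\le\mathbb E\log\det(\mathrm{Id}+S^{-1}V)\le\mathbb E\operatorname{tr}(S^{-1}V).$$
Fix $x_0\in X$. Under the product of the marginals of $\hat x$ and $v$, the variable $\langle\hat x-x_0,v\rangle$ is a mixture of centered Gaussians of variance at most $D(S)^2$. For all $\theta>0$, the Donsker–Varadhan inequality gives
$$\theta\,\mathbb E\langle\hat x-x_0,v\rangle\le\mathcal I+\theta^2D(S)^2/2.$$
Therefore $\mathbb E\langle\hat x,v\rangle\le D(S)\sqrt{2\mathcal I}$, as in [20]. Apply (b). ∎

We next replace the menu by linear prices. Discard the arms that lie in every cohort or in none, since they affect neither $T_1$ nor $T_\infty$. If no arm remains, both costs are zero.

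**Lemma B.2.** *There are prices $\pi_a>0$ with two properties.*

(a) *$T_1\le2\sum_a\pi_a\tau_a$ whenever $\operatorname{diag}(\tau)$ is adequate.*

(b) *For each $T>T_\infty$, some $(2\epsilon,2\delta)$-correct Gaussian learner has diagonal $V$ and satisfies $\mathbb E_v\sum_a\pi_aV_{aa}\le T$ for all $v$.*

*Proof.* Let $c(t)=\min_ij_i\max(1,t/s_i)$ for $t>0$, and let $c(0)=0$. The function $c$ is nondecreasing and $c(t)/t$ is nonincreasing, so $c$ is subadditive. Since $c(s_i)\le j_i$, any pulls of total gain $t$ cost at least $c(t)$. Conversely, gain at least $t$ can be bought for at most $2c(t)$.

Let $\mathcal D$ be the set of $\tau$ for which $\operatorname{diag}(\tau)$ is adequate. Both $\omega$ and $D$ are convex and nondecreasing in the standard deviations $\tau_a^{-1/2}$, so $\mathcal D$ is convex. It is nonempty. It is also closed and bounded away from the coordinate hyperplanes, because $D^2\ge1/\tau_a$ for every $a$. Hence
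$$\sum_a\int_1^{\tau_a}\frac{c(t)}t\,dt$$
has a minimizer $\tau^*$ on $\mathcal D$. Set $\pi_a=c(\tau_a^*)/\tau_a^*$. First-order optimality gives
$$\sum_ac(\tau_a^*)=\sum_a\pi_a\tau^*_a\le\sum_a\pi_a\tau_a\qquad\text{for all }\tau\in\mathcal D.$$
Buying gain at least $\tau_a^*$ on each arm proves (a).

For (b), take a correct policy of worst-case expected cost at most $T$. Run it on $u=v+\xi$, where $\xi\sim N(0,\operatorname{diag}(\tau^*)^{-1})$ is drawn once and hidden. If $x_0$ is optimal for $v$, then
$$\langle x_0-\hat x,v\rangle=\langle x_0-\hat x,u\rangle+\langle\hat x-x_0,\xi\rangle.$$
By (1), the policy is $(2\epsilon,2\delta)$-correct for $v$.

Suppose that arm $a$ has so far received gain $t$, with gain-weighted mean $\bar y$. Given the history, a further pull of gain $s_i$ is Gaussian with mean $(\tau_a^*v_a+t\bar y)/(\tau^*_a+t)$ and variance $1/s_i+1/(\tau_a^*+t)$. After a known shift and rescaling, it equals $\zeta v_a+N(0,1)$, where
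$$\zeta^2=(\tau_a^*)^2\Big(\frac1{\tau^*_a+t}-\frac1{\tau^*_a+t+s_i}\Big).$$
So the policy is a Gaussian learner for $v$.

If arm $a$ ends with gain $t_a$, the sum telescopes to
$$V_{aa}=\frac{\tau_a^*t_a}{\tau_a^*+t_a}\le\min(t_a,\tau_a^*).$$
The two monotonicity properties of $c$ then give $\pi_aV_{aa}\le c(t_a)$, which is at most the amount spent on $a$. ∎

*Proof of Theorem 4.1.* Take $T>T_\infty$ and the learner of Lemma B.2. Put $\lambda=1+\sqrt{n/L}$ and
$$S=\lambda\,\mathbb E_0V+\frac{T}{L\lambda}\operatorname{diag}(1/\pi_a).$$
Lemma B.1(a), applied to $S/\lambda$, gives $D(S)^2\le32\epsilon^2/(L\lambda)$. The second term of $S$ gives $\mathbb E_v\operatorname{tr}(S^{-1}V)\le L\lambda$ for all $v$. By Lemma B.1(c),
$$\omega(S)\le4\epsilon+2\sqrt{32}\,\epsilon\le16\epsilon.$$
Also $\sqrt{2L}\,D(S)\le8\epsilon$, so $24^2S$ is adequate. Finally,
$$\sum_a\pi_aS_{aa}\le\lambda T+\frac{nT}{L\lambda}\le2\lambda T.$$
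Lemma B.2(a) gives $T_1\le2304\lambda T$. Let $T$ decrease to $T_\infty$. ∎

*Proof of Theorem 4.2.* A correct policy with expected cost at most $T$ is already a Gaussian learner. By the Kiefer–Wolfowitz theorem [15], some convex combination $A$ of the matrices $zz^\top$ satisfies $z^\top A^{-1}z\le n$ on $Z$. With $\lambda$ as above, put
$$S=\lambda\,\mathbb E_0V+\frac{nT}{L\lambda}A.$$
Again $\mathbb E_v\operatorname{tr}(S^{-1}V)\le L\lambda$, so $576S$ is adequate. By Carathéodory's theorem, $576S$ is a finite nonnegative combination of matrices $zz^\top$ with total weight at most $1152\lambda T$.

It remains to make the weights integral. By [4], any sum $H$ of positive semidefinite rank-one matrices in dimension $p$ has a nonnegative reweighting $H'$ with at most $4p$ terms and $H\preceq H'\preceq9H$. Apply this to the vectors $(z,1)$, whose last coordinate records the total weight. Then round the weights up. The resulting design is adequate and has at most $9\cdot1152\lambda T+4(n+1)$ measurements. By (1), maximizing against its least-squares estimate is correct. ∎

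### B.2 AUDIT

**Lemma B.3.** *Fix a project and scores $v$.*

(a) *The applicants with $\ell_a(v)<\infty$ form an optimal team.*

(b) *For every $\ell>0$, at most $2k/\ell$ applicants have $\ell\le\ell_a(v)<\infty$.*

(c) *For an integer $\ell\ge1$, one can find $\ell_a(v)$, or certify that it exceeds $\ell$, by reading at most $2\ell$ scores in at most $\ell$ rounds.*

*Proof.* (a) A set of applicants can be assigned to distinct positions exactly when each of its components has at most one cycle. These sets form a matroid whose bases are the teams. The rank of a set is the number of positions minus the number of tree components, counting isolated positions as trees. So an edge raises the rank exactly when it touches a tree component. The greedy algorithm now gives (a).

(b) Insert the applicants from highest to lowest score, and track the sum of $\min(1,\text{volume}/\ell)$ over tree components. This sum starts at no more than $2k/\ell$ and never increases. An applicant counted in (b) either removes a tree of volume at least $\ell$ from the sum or joins two such trees. In both cases the sum drops by one.

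(c) Search breadth-first from each endpoint of $a$. In each round, read the scores of all applicants at newly reached positions, and follow those ranked above $a$. Stop when the component is exhausted or the reached positions have volume greater than $\ell$. The positions read in one search have total volume at most $\ell$, and each round reads at least one new position. ∎

*Proof of Theorem 5.2.* Let $r\ge2$. Consider one call to Estimate, and let $\Phi$ refer to its project. Put
$$\Gamma=\max_{i,a}\frac{|v_a^i-u_a|}{2^i\eta}.$$
Then $\mathbb E\Gamma^2=O(\log k)$ and $|v^i_a-v_a^{i+1}|\le3\cdot2^i\eta\Gamma$. Condition on all the vectors $v^i$, including their unread entries.

Since $\Phi$ is piecewise linear, Lemma B.3(a) gives
$$\Phi(v^i)-\Phi(v^{i+1})=\int_0^1\sum_a(v^i_a-v_a^{i+1})\,\mathbf 1\big[\ell_a(tv^i+(1-t)v^{i+1})<\infty\big]\,dt .$$
The mean of $\sum_dY_{i,d}$ is the same integral restricted to $\ell_a\le2^i$. By Lemma B.3(b), the restriction changes it by at most $6k\eta\Gamma$. Also $|\Phi(v^0)-\Phi(u)|\le k\eta\Gamma$. Summing over $i$, the conditional bias of the estimate is at most $(6I+1)k\eta\Gamma$.

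By Lemma B.3(b) again, the indicator in $Y_{i,d}$ equals one with probability at most $4/2^d$. Thus
$$\operatorname{Var}Y_{i,d}\le2^{d-2i}\cdot k^2\,(3\cdot2^i\eta\Gamma)^2\cdot\frac4{2^d}=36k^2\eta^2\Gamma^2 .$$
The $Y_{i,d}$ are conditionally independent, so the unconditional mean squared error is $O(k^2\eta^2\log^3k)$. For large $C$, each estimate is within $\epsilon/4$ of the truth with probability at least $3/4$.

It follows that all $m$ medians are within $\epsilon/4$ with probability at least $1-\delta/2$. The chosen project is then $\epsilon/2$-optimal. In the last round, a union bound over at most $2^k$ teams shows that all their utilities are estimated within $\epsilon/4$ with probability at least $1-\delta/2$. This proves correctness.

All searches run in parallel, so AUDIT uses at most $2^{I-1}+1\le r$ rounds. Computing $Y_{i,d}$ requests total gain at most
$$2^{2i-d}\cdot2^{d+1}\cdot2(2^i\eta)^{-2}=4/\eta^2.$$
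One call to Estimate therefore requests gain $O((k/4^I+I^2)/\eta^2)$, and the last round requests $Ck^2(k+L)/\epsilon^2$. Every single request is for gain at least $k/\epsilon^2\ge s$, so it costs at most $2j/s$ per unit. Summing gives the bound.

For $r=1$, give all $mk$ arms gain $Ck(k+\log(m/\delta))/\epsilon^2$, and take a union bound over all teams. ∎

### B.3 Following Hidden Routes

Let $\sigma_1,\dots,\sigma_N$ be independent uniform permutations of $[W]$, where $W\ge2$. View $\sigma_t$ as a $W\times W$ matrix, called *stage* $t$. An *entry query* $(t,x,y)$ asks whether $\sigma_t(x)=y$. If so, the entry is a *link*. The links chain together into $W$ *routes*, each of length $N$.

**Lemma B.4.** *Suppose that $N\ge220R\log_2W$. An algorithm that makes at most $q=W^2R/4000$ entry queries in $R$ rounds queries all links of some route with probability at most $0.1$.*

*Proof.* Fix the algorithm's randomness. Split each round into two *phases*, the first for the odd stages and the second for the even stages. Within a phase, process one stage per *step*, as follows.

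1. Answer that round's queries to the stage.
2. Reveal the link of every row or column that now has more than $W/8$ queried entries.
3. If more than $W/4$ links of the stage have been revealed, reveal all of them.

Call a row or column *open* if its link has not been revealed.

*Unrevealed links are spread out.* Between steps, each permutation is conditionally uniform among those consistent with the history. We claim that an entry $(x,y)$ with open row and open column is a link with conditional probability $p\le2/W$.

Take a consistent $\sigma$ with $\sigma(x)=y$. There are at least $3W/4-1-2(W/8)=W/2-1$ open rows $x'\ne x$ for which neither $(x',y)$ nor $(x,\sigma(x'))$ has been queried. Swapping the images of $x$ and $x'$ gives a consistent permutation that avoids $(x,y)$ and determines $(\sigma,x')$. Hence $p(W/2-1)\le1-p$, which proves the claim.

Queries therefore reveal at most $2q/W$ links in expectation. Rule 2 reveals at most $16q/W$ links, and rule 3 multiplies the total by at most four. So at most $72q/W$ links are revealed in expectation.

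*A potential.* A *segment* is a maximal run of revealed links along a route. Put $\kappa=1/110$ and $\vartheta=\kappa/(2R)$. Give a segment of length $\ell$ the mass
$$f(\ell)=(1+\vartheta)^\ell-1.$$
Links revealed in one step lie on different routes. Suppose that a new link $e$ has segments of masses $f$ and $f'$ on its two sides, where a missing segment has mass zero. It increases the total mass by
$$\mu_e=ff'+\vartheta(1+f)(1+f').$$
The mass of any segment is then the sum of $\mu_e$ over its links. There are three cases.

- If the link is isolated, then $\mu_e=\vartheta$.
- If it *extends* one segment of mass $f$, then $\mu_e=\vartheta+\vartheta f$.
- If it *merges* two segments, then $f,f'\ge\vartheta$, so $\mu_e\le\vartheta+4ff'$.

Stop the process after the first step at which the total mass exceeds $\kappa W$, or at its end if there is no such step. Every step performed thus starts with total mass at most $\kappa W$. We bound the three kinds of terms up to the stopping time.

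*The terms $\vartheta$.* These total at most $72\vartheta q/W\le\kappa^2W$ in expectation.

*The terms $\vartheta f$.* A link that extends a segment to the right remains the right end of its segment for the rest of the phase, because its successor lies in a stage of the other parity. So the segments extended to the right in one phase lie in distinct segments at the start of the last step performed in that phase. Their masses sum to at most $\kappa W$. The same holds on the left. Over $2R$ phases, these terms total at most $4R\vartheta\kappa W=2\kappa^2W$.

*The terms $4ff'$.* Expand each product $ff'$ as a sum of $\mu_e\mu_{e'}$, with $e$ in the left segment and $e'$ in the right one. For a given ordered pair $(e,e')$, consider the first step at whose start the segment of $e$ ends at some stage $t-1$ and the segment of $e'$ begins at stage $t+1$. These two ends specify one entry of stage $t$, with open row and open column.

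The pair contributes at most once, and only if that entry is a link. This has conditional probability at most $2/W$, and $\mu_e$ and $\mu_{e'}$ are already determined at that time. All pairs considered consist of links revealed before the last step, so their products sum to at most $(\kappa W)^2$. These terms therefore total at most $4\cdot(2/W)(\kappa W)^2=8\kappa^2W$ in expectation.

The expected final mass is at most $11\kappa^2W$. By Markov's inequality, the mass ever exceeds $\kappa W$ with probability at most $11\kappa=0.1$. Since $(1+\vartheta)^{1/\vartheta}\ge2$, a fully revealed route has mass at least $W-1>\kappa W$. ∎

### B.4 The Lower Bound for $r$ Rounds

*Proof of Theorem 5.3.* Put $\Lambda=\lceil\log_2k\rceil$.

*The class.* For each power of two $R$ with $2\le R\le4\sqrt k$, we build one network. Let $N=220R\Lambda$, and let $W=2^b$ be the largest power of two not exceeding $k/(2640R\Lambda^5)$. For large $k$, we have $W\ge2$.

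The network has columns $0,\dots,Nb$, each with $W$ nodes labeled by $\{0,1\}^b$. Stage $t$ runs from column $(t-1)b$ to column $tb$. In its $d$-th step, a node is adjacent to the two nodes of the next column that agree with it outside bit $d$. Each entry $(x,y)$ of a stage thus has a unique forward path across that stage. The paths through a given node at depth $d$ correspond to a rectangle of $2^d\times2^{b-d}=W$ entries.

Each node holds $2\Lambda$ positions, indexed by a *lane* in $[\Lambda]$ and a *sign* in $\{0,1\}$. There is one applicant for each pair of positions at adjacent nodes, and one loop at each position. This makes at most $12NbW\Lambda^2\le k/\Lambda$ applicants.

A project is the disjoint union of these networks, padded with extra loops to $k$ applicants. The loops guarantee that it has a team. The class consists of $m$ copies of this project.

*The utilities.* Given $r$, use the network with $r+1\le R<2(r+1)$. Draw uniform permutations $\sigma_1,\dots,\sigma_N$, and give every link a bit. Under the *even law*, the bits are uniform subject to having even sum on every route. The *odd law* is defined in the same way.

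Within a stage, the links through each node take lanes $1,2,\dots$ in the order of their rows. At the two ends of the stage, every link therefore takes lane 1. A link with bit $\beta$ defines two paths of positions in its lanes. For each $e\in\{0,1\}$, one path starts with sign $e$ and has sign $e\oplus\beta$ afterwards.

Give utility $B=2\epsilon/W$ to the applicants on these paths. Also give utility $B$ to the loops with lane 1 and sign 0 in the first and last columns, excluding the padding. Everyone else has utility zero. Note that $B\le1$ when $\epsilon\le1$.

If a lane number exceeds $\Lambda$, we say that there is an *overflow*, and we omit the applicants that would use that lane. A given node carries at least $\Lambda$ links with probability at most $\binom{2^d}{\Lambda}2^{-d\Lambda}\le1/\Lambda!$. So a project overflows with probability at most $k/\Lambda!\le0.1$. Overflow or not, the utility of any applicant can be found with $2W$ parallel entry queries, provided that a query to a link also returns its bit.

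Without overflow, each route gives two disjoint paths of $Nb+1$ positions each. Under the odd law, each path has one loop of utility $B$, so all its positions can be filled at utility $B$. Under the even law, one path has both loops and the other has neither, so one position fewer can be filled. The project's value is therefore
$$BW(2Nb+2)\ \text{ under the odd law},\qquad BW(2Nb+1)\ \text{ under the even law}.$$
These values differ by $2\epsilon$. An overflow can only lower them.

*The two laws are hard to distinguish.* Consider a query algorithm that obeys the limits of Lemma B.4. A transcript containing no complete route has the same probability under the even law, the odd law, and the law with independent uniform bits. Indeed, for any consistent permutations, every route has an unseen bit, so the seen bits are uniform.

Independent bits can be treated as the algorithm's own randomness. By Lemma B.4, such transcripts have total probability at least $0.9$. Hence the algorithm's outputs under the even and odd laws are within total variation distance $0.1$.

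*Simulating a policy.* Take a correct $r$-round policy with worst-case expected cost $T$. Draw all projects independently from the even law. Some project $i$ is then chosen with probability at most $3/m\le0.1$ and receives expected gain at most $3sT/(jm)$. We simulate the policy using entry queries to project $i$, and generate the other projects ourselves.

Put $\gamma=WR/(160000k)$ and $\tau_0=\gamma^2/B^2$. Represent the pulls of arm $a$ as rescaled consecutive increments of a Brownian motion with drift $u_a$, where gain plays the role of time. By Pinsker's inequality, the path laws $Q_0,Q_B$ on $[0,\tau_0]$ have total variation distance $\gamma'\le\gamma$. So for a common law $Q$ we can write
$$Q_z=(1-\gamma')Q+\gamma'Q_z',\qquad z\in\{0,B\}.$$

In a preliminary round, treat each arm of project $i$ independently. With probability $\gamma'$, look up $u_a$ and draw its path from $Q'_{u_a}$. Otherwise draw its path from $Q$. Afterwards, look up $u_a$ only when a batch first takes the arm's gain above $\tau_0$, and extend its path accordingly.

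This simulation is exact and uses $r+1\le R$ rounds. Under the even law, its expected number of look-ups is at most
$$\gamma k+\frac{3sT}{jm\tau_0}. \tag{3}$$

Suppose that the second term of (3) is at most $\gamma k$. Then the expected number of entry queries is at most $4W\gamma k=q/10$, with $q$ as in Lemma B.4. Abort the simulation before it would exceed $q$ queries.

Under the even law, it finishes and chooses a project other than $i$ with probability at least $0.8$. When project $i$ follows the odd law, it therefore does so with probability at least $0.7$. Unless project $i$ overflows, such a choice has regret at least $2\epsilon$. The policy thus fails with probability at least $0.6$, which is a contradiction.

So the second term of (3) exceeds $\gamma k$, which means that
$$T>\frac js\cdot\frac{m\gamma^3kW^2}{12\epsilon^2}.$$
Since $\gamma=\Omega(\Lambda^{-5})$ and $W=\Omega(k/(r\Lambda^5))$, the theorem follows. ∎

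*Proof of Corollary 5.4.* For part 1, take $m=\lfloor\sqrt{n/L}\rfloor$. If $m$ is below a sufficiently large absolute constant, the lower bounds are trivial. Otherwise put $k=\lfloor n/m\rfloor$, so that $k\ge m$ and $mL=O(k)$. Use the class of Theorem 5.3, padded with unused arms.

Theorem 5.2 gives $T_\infty=\tilde O(jk^3/(s\epsilon^2))$. Theorem 5.3 then gives $T_r/T_\infty=\tilde\Omega(m/r^2)$ for $r\le\sqrt k$. For larger $r$ this bound is trivial. Theorem 4.1 supplies the matching upper bound on the gap.

For part 2, Theorems 5.2 and 5.3 match when $r\le\sqrt k$. For larger $r$, Theorem 4.1 gives
$$T_r\ge T_\infty=\Omega(T_1/k)=\tilde\Omega\big(jk^3/(s\epsilon^2)\big),$$
which again matches Theorem 5.2. ∎

### B.5 Bounded Width

*Proof of Theorem 6.1.* Take $T>T_\infty$, with the prices and the learner of Lemma B.2.

*Choosing scales.* Let $\mathcal Q$ be the compact convex set of vectors $q\ge0$ for which some $y\in\operatorname{conv}X$ satisfies $q_a\le y_a(1-y_a)$ for all $a$. Choose $q\in\mathcal Q$, with witness $y$, to maximize
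$$G=\sum_a\pi_a^{1/3}q_a^{2/3}.$$
All $q_a$ are positive, because $\mathcal Q$ contains a positive vector and the objective has infinite slope at zero. Put $\rho_a=(\pi_a/q_a)^{1/3}$. Then
$$\sum_aq_a\rho_a=\sum_a\frac{\pi_a}{\rho_a^2}=\sum_a\frac{q_a^2\rho_a^4}{\pi_a}=G .$$
First-order optimality gives $\sum_aq'_a\rho_a\le G$ for all $q'\in\mathcal Q$. Using the midpoint of any two cohorts as the witness, we obtain
$$\sum_{a\in M\triangle M'}\rho_a\le4G . \tag{4}$$

For $\alpha>0$, draw the coordinates of $v$ independently. Let $v_a$ equal each of $\pm\alpha\rho_a$ with probability $q_a/(2h)$, and let it be zero otherwise. Note that $\Pr[v_a=0]\ge3/4$.

*The optimum is large.* Let $x^*$ be optimal for $v$. For each $a$ there is a threshold $\theta_a$, determined by the other coordinates, such that $x_a^*=1$ if $v_a>\theta_a$ and $x^*_a=0$ if $v_a<\theta_a$. Every cohort that disagrees with $x^*$ at $a$ has regret at least $\Delta_a=|v_a-\theta_a|$.

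Put $\beta_a=\Pr[|\theta_a|<\alpha\rho_a]$. Since $x_a^*$ is nondecreasing in $v_a$,
$$\mathbb E\Phi(v)=\sum_a\mathbb E[x_a^*v_a]\ge\frac\alpha{2h}\sum_aq_a\rho_a\beta_a . \tag{5}$$

The edges at a vertex of a polytope generate its tangent cone. So $y-x^*=\sum_x\nu_x(x-x^*)$ for some $\nu_x\ge0$, where $x$ ranges over the neighbors of $x^*$. In any one coordinate, all nonzero terms of this sum have the same sign. Hence the neighbors that disagree with $x^*$ at $a$ have total weight $|y_a-x_a^*|\ge q_a$. Each neighbor disagrees in at most $h$ coordinates, so
$$\sum_aq_a\Delta_a\le h\sum_x\nu_x\langle x^*-x,v\rangle=h\langle x^*-y,v\rangle .$$
Take expectations, using $\mathbb Ev=0$ and $\mathbb E\Delta_a\ge\frac34(1-\beta_a)\alpha\rho_a$. This gives
$$\mathbb E\Phi(v)\ge\frac{3\alpha}{4h}\sum_aq_a\rho_a(1-\beta_a). \tag{6}$$
Averaging (5) and (6) yields $\mathbb E\Phi(v)\ge\alpha G/(4h)$.

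*The learner collects little.* By (2) and Pinsker's inequality, changing $v_a$ from zero to $\pm\alpha\rho_a$ changes the conditional mean of $\hat x_a$ by at most
$$\tfrac12\alpha\rho_a\sqrt{\mathbb E[V_{aa}\mid v_a=0]}\le\alpha\rho_a\sqrt{\mathbb EV_{aa}}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\hat x,v\rangle\le\frac{\alpha^2}h\sum_aq_a\rho_a^2\sqrt{\mathbb EV_{aa}}\le\frac{\alpha^2}h\sqrt{GT}.$$
Lemma B.1(b) now gives $\alpha G/(4h)\le4\epsilon+2\alpha^2\sqrt{GT}/h$. Choosing $\alpha=\sqrt{G/T}/16$, we conclude that
$$G^3/\epsilon^2\le2^{18}h^2T . \tag{7}$$

*The schedule.* Put
$$\tau_a=\mathbb E_0V_{aa}+\frac{G^2\log2n}{\epsilon^2\rho_a^2},\qquad S=\operatorname{diag}(\tau).$$
The expected largest absolute value of $n$ standard Gaussians is at most $\sqrt{2\log2n}$. Together with (4), this gives $\omega(S)\le4\sqrt2\,\epsilon\le6\epsilon$. Lemma B.1(a) gives $\sqrt{2L}\,D(S)\le8\epsilon$. So $14^2S$ is adequate. By Lemma B.2(a) and (7),
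$$T_1\le392\big(1+2^{18}h^2\log2n\big)T.$$
Let $T$ decrease to $T_\infty$. ∎

*Proof of Corollary 6.2.* Cohorts are the integral flows of value $K$ in the following network. A source feeds one node for each value of the first attribute, and one node for each value of the second attribute feeds a sink. The quotas bound these arcs. Each applicant is a unit-capacity arc between the nodes of that applicant's two values.

The difference of two cohorts decomposes into simple cycles whose signs agree with that difference. Adding any one cycle to the first cohort and subtracting it from the second preserves both feasibility and the midpoint. Adjacent cohorts therefore differ by a single cycle.

Every applicant arc meets one of the $g$ nodes of the first attribute, and a simple cycle uses at most two arcs at each node. Hence $h\le2g$, and Theorem 6.1 applies. ∎
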